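# Gradient Methods with Little Storage for Saddle-Point and Conic Least Squares Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xia's extension of Nesterov's excessive gap method solves a saddle-point problem with coupling operator $H$ and smoothness constant $L$ to duality gap $O((\|H\|+L)/k)$ in $k$ steps, and stores a few vectors. Recent methods need fewer products with $H$, but store a number of vectors that grows polynomially with the inverse accuracy. This paper improves the rate while keeping the storage small, in two geometries and in exact real arithmetic.

If one feasible set is a simplex and the other is a simplex or a spectraplex, a deterministic method that stores $O(1)$ points reaches the gap $\tilde O(\|H\|k^{-9/8}+Lk^{-3/2})$ in $k$ steps of the usual cost.

For arbitrary closed convex sets in Euclidean spaces and any $r\le k$, a randomized method reaches the gap $\sigma/k+rL/k^2$ on unit balls, where $\sigma>0$ is a known bound on the $(r+1)$st singular value of $H$. It uses an expected $\tilde O(k)$ projections, gradients and products, and stores logarithmically many vectors. The remaining storage and work per step are polynomial in $r$ and $\log(2+\|H\|/\sigma)$. Both methods are applied to conic least squares problems.

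**Keywords:** Excessive gap technique, Conic least squares problem, Semidefinite program, Conjugate gradients, Cutting planes, Limited memory.

**Mathematics Subject Classification:** 90C25, 90C22, 90C47, 90C06.

## 1 Introduction

Nesterov's excessive gap technique [15] solves structured nonsmooth problems to accuracy $\varepsilon$ in $O(1/\varepsilon)$ inexpensive steps. Let $Q_1,Q_2$ be nonempty closed convex sets and let $H$ be a linear operator. Let $\hat f,\hat\psi$ be convex functions whose gradients are Lipschitz on $Q_1,Q_2$ with constants $L_1,L_2$. With $\mathcal L(x,u)=\hat f(x)+\langle Hx,u\rangle-\hat\psi(u)$, the primal and dual objectives are

$$f(x)=\max_{u\in Q_2}\mathcal L(x,u),\qquad \psi(u)=\min_{x\in Q_1}\mathcal L(x,u).\tag{1.1}$$

Xia [22, Theorem 4.1] extended Nesterov's first method from $L_1=L_2=0$ to general $L_1,L_2$. For prox-functions with convexity parameter 1, bounded by $D_x$ and $D_u$, the $k$th pair satisfies

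$$f(x_k)-\psi(u_k)\le\frac{2}{k+1}\Big(2\|H\|\sqrt{D_xD_u}+L_1D_x+L_2D_u\Big).\tag{1.2}$$

The motivation was the conic least squares problem

$$\min\ \|Ax-b\|^2\quad\text{s.t.}\quad M_1x=c_1,\quad M_2x\le c_2,\quad x\in\mathcal K,\tag{1.3}$$

where $\mathcal K$ is a translated closed convex cone, at sizes where Newton systems do not fit in memory.

Chen, Lan and Ouyang [6] improved the order in (1.2) to $\|H\|/k+(L_1+L_2)/k^2$. For Euclidean norms and deterministic first-order methods, this is optimal in terms of these parameters [17].

Karmarkar, O'Carroll and Sidford then improved the first term under additional structure. For matrix games they need $\tilde O(\varepsilon^{-8/9})$ products with $H$ and $H^*$ in [10], and $\tilde O(\varepsilon^{-2/3})$ in [11], which is nearly optimal [13]. For composite games on Euclidean balls they need $O((\|H\|_{S_p}/\varepsilon)^{p/(p+1)})$ products, where $S_p$ is a Schatten norm [10, Theorem 1.5]; see also [9]. Their methods store a model of $H$ whose rank is polynomial in $1/\varepsilon$, and solve saddle-point problems that involve it. They leave improvements in running time and memory open [11, §1]. Sampling methods such as [4] save time in a different model, with direct access to rows and columns of $H$.

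This paper improves the rates of [6, 22] while keeping the storage small. Suppose first that $Q_2$ is a simplex and that $Q_1$ is a simplex or a spectraplex, the setting of matrix games and of semidefinite smoothing [16]. For $1\le s\le k$ and $L\ge L_1,L_2$, Theorem 3.1 gives

$$\text{gap}\le\max\Big\{\frac{40\|H\|}{k\sqrt s},\ \frac{L}{k^2}\Big\}\quad\text{after }\tilde O(ks^{1/3})\text{ steps}.\tag{1.4}$$

The method is deterministic and stores $O(1)$ points. A step has the same order of cost as a step of the excessive gap method. With $s=k$, the gap after $t$ steps is $\tilde O(\|H\|t^{-9/8}+Lt^{-3/2})$. In particular, an $m\times n$ matrix game with entries in $[-1,1]$ is solved in $\tilde O((\mathrm{nnz}(H)+m+n)\,\varepsilon^{-8/9})$ operations and $O(m+n)$ working storage, in every dimension.

Suppose next that the spaces are Euclidean, of total dimension $N$, and that the sets are known only through their projections. This is the geometry in which [22] solves (1.3). For $1\le r\le k$, a known positive $\sigma\ge\sigma_{r+1}(H)$, and $L\ge L_1R_1^2,L_2R_2^2$, Theorem 4.1 gives, on balls of radii $R_1,R_2$,

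$$\text{gap}\le\frac{\sigma R_1R_2}{k}+\frac{rL}{k^2}\quad\text{after an expected }\tilde O(k)\text{ steps}.\tag{1.5}$$

Thus the $r$ largest singular values disappear from the bound, up to a logarithm. The storage, and the work per step apart from products, gradients and projections, are $\tilde O(N)$ plus a polynomial in $r\log(2+\|H\|/\sigma)$. When proximal mappings are available, the second term can be dropped. The choice $r=k$ then recovers the Schatten-norm rates above for (1.1), up to logarithms. The cases $s=1$ of (1.4) and $r=1$ of (1.5) recover the rate of [6], again up to logarithms.

The results have limits. They bound the gap for a prescribed $k$ in these two geometries, not for every prox-function. The product count in (1.4) exceeds that of [11]; the gain is in time and storage. Arithmetic is exact, with elementary functions at unit cost, and the conjugate gradient bound behind (1.4) does not carry over to fixed precision. The constants, and the degree of the polynomial overhead in (1.5), are large. No numerical claims are made.

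In §2 the gap is reformulated. The bounds (1.4) and (1.5) are proved in §3 and §4, and are applied to (1.3) in §5.

## 2 The Reformulation

**Some notations.** A star denotes the adjoint, and $\sigma_1(H)\ge\sigma_2(H)\ge\cdots$ are the singular values, continued by zeros. Any known positive upper bound may replace $\|H\|$. Put $Q=Q_1\times Q_2$. For $y=(x,u)$ let $\Theta(y)=\hat f(x)+\hat\psi(u)$ and $Jy=(H^*u,-Hx)$. For $w=(x',u')\in Q$, let

$$\Delta(y,w):=\mathcal L(x,u')-\mathcal L(x',u)=\Theta(y)-\Theta(w)+\langle Jy,y-w\rangle .$$

Since $\langle Jy,y\rangle=0$, the function $\Delta$ is convex in $y$. Its supremum over $w\in Q$ is $f(x)-\psi(u)$. Each section fixes a norm and a constant $L>0$ such that

$$\Theta(y)\le\Theta(z)+\langle\nabla\Theta(z),y-z\rangle+\tfrac L2\|y-z\|^2,\qquad y,z\in Q.\tag{2.1}$$

Both methods keep an average $\bar y\in Q$ and a total weight $\Lambda$, initially 0. Given a parameter $\vartheta>0$, an iteration first selects a planned weight $\bar\lambda>0$ with

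$$\bar\lambda^2\le\vartheta(\Lambda+\bar\lambda).\tag{2.2}$$

It sets $\alpha=\bar\lambda/(\Lambda+\bar\lambda)$ and $\Theta_\alpha(y)=\alpha^{-1}\Theta((1-\alpha)\bar y+\alpha y)$. It then finds $y\in Q$ and $\lambda\in(0,\bar\lambda]$, and updates

$$\Lambda^+=\Lambda+\lambda,\qquad \bar y^+=(\Lambda\bar y+\lambda y)/\Lambda^+.\tag{2.3}$$

The iteration is *full* if $\lambda=\bar\lambda$, and *short* otherwise. The function $\Theta_\alpha$ comes from contracting proximal methods [7], and the treatment of short iterations from [3]. Note that $\Theta_\alpha$ is convex, that it satisfies (2.1) with constant $\alpha L$, and that $\lambda\alpha\le\vartheta$. Let $\Delta_\alpha$ denote $\Delta$ with $\Theta_\alpha$ in place of $\Theta$.

**Lemma 2.1.** *For all $w\in Q$,*

$$\Lambda^+\Delta(\bar y^+,w)\le\Lambda\Delta(\bar y,w)+\lambda\Delta_\alpha(y,w).$$

*A full iteration with equality in (2.2) increases $\sqrt\Lambda$ by at least $\sqrt\vartheta/2$.*

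*Proof.* Let $\lambda=\bar\lambda$. Then $\Theta(\bar y^+)=\alpha\Theta_\alpha(y)$, and $\alpha\Theta_\alpha(w)\le(1-\alpha)\Theta(\bar y)+\alpha\Theta(w)$ by convexity. Hence

$$\Theta(\bar y^+)-\Theta(w)\le(1-\alpha)[\Theta(\bar y)-\Theta(w)]+\alpha[\Theta_\alpha(y)-\Theta_\alpha(w)].$$

The remaining term $-\langle Jy,w\rangle$ of $\Delta$ is linear in $y$, so the inequality holds at $\lambda=\bar\lambda$. It also holds at $\lambda=0$. Its left side is a perspective function, hence convex in $\lambda$, so it holds in between. Finally, $\sqrt{\Lambda+\bar\lambda}-\sqrt\Lambda\ge\bar\lambda/(2\sqrt{\Lambda+\bar\lambda})$. ∎

## 3 The Conjugate Gradient Method

In this section $Q_2$ is the simplex in $\mathbb R^m$, and $Q_1$ is the spectraplex $\{x\in\mathbb S^n:x\succeq0,\ \operatorname{tr}x=1\}$ or its diagonal part, with $mn\ge2$. The norms are the $\ell_1$ norm and the trace norm. Writing $(Hx)_i=\langle H_i,x\rangle$, with $H_i$ diagonal in the diagonal case, $\|H\|$ is the largest spectral norm of the $H_i$. Dividing $\mathcal L$ by $\|H\|$, we may assume $\|H\|\le1$.

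The method takes long steps, each determined by a linear system. The balance of $\varepsilon^{-2/3}$ outer iterations against $\varepsilon^{-2/9}$ inner steps is that of [10]. There it rests on the stability of the Hessian of the entropy on the simplex. Here the system is written for a square root of the iterate, and no such stability is needed. The system is studied in §§3.1 and the method in §§3.2.

### 3.1 The Linear System

Let $\mathcal M$ be the algebra of block-diagonal matrices with two blocks. The first block is $n\times n$, and is diagonal if $Q_1$ is. The second is a diagonal $m\times m$ matrix. Points of $Q$ are regarded as elements of $\mathcal M$. A *scalar* is an element that is a multiple of the identity on each block. The Frobenius, trace and spectral norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$. Then $\|JZ\|_\infty\le\|Z\|_1$, and (2.1) holds in the trace norm for $L\ge L_1,L_2$.

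A *step* consists of $O(1)$ products with $H,H^*$ and $O(1)$ operations in $\mathcal M$. The latter cost $O(n^3+m)$, or $O(n+m)$ in the diagonal case.

Let $C\succeq0$ and $X\succ0$ lie in $\mathcal M$, with blocks satisfying $\|X_1\|=\|X_2\|=1$. Let $\Pi$ be the orthogonal projection onto

$$\mathcal T=\{D\in\mathcal M:\langle D_1,X_1\rangle=\langle D_2,X_2\rangle=0\}.$$

For $\tau>0$, define operators on $\mathcal T$ by

$$\mathcal PD=\Pi[(I+\tau C)D],\qquad \mathcal SD=\Pi[J(DX+XD^*)\,X].$$

Then $\mathcal P\succeq I$. Also $\mathcal S$ is skew, because $2\langle\mathcal SD,D'\rangle=\langle J(DX+XD^*),\,D'X+XD'^*\rangle$. Let $D(\tau)$ be the solution of $(\mathcal P+\tau\mathcal S)D=\tau\Pi(CX)$.

**Lemma 3.1.** *We have $\|D(\tau)\|\le2\tau\|C\|_\infty$ and $\|D(2\tau)\|\le2\|D(\tau)\|$. If $s\ge\max\{1,8\tau^2\}$ and $\delta>0$, then $O(s^{1/3}\ln(2+\tau\|C\|_\infty/\delta))$ steps, with $O(1)$ stored matrices, produce $D,\tilde D\in\mathcal T$ such that*

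$$\mathcal PD+\tau\mathcal S\tilde D=\tau\Pi(CX),\qquad\|D-\tilde D\|\le\delta,\qquad\|D-D(\tau)\|\le\delta.\tag{3.1}$$

*Proof.* The operator $\mathcal AD=\Pi(CD)+\mathcal SD$ is monotone, so its resolvents have norm at most 1. The first two claims follow from

$$D(\tau)=\tau(I+\tau\mathcal A)^{-1}\Pi(CX),\qquad D(2\tau)=[I+(I+2\tau\mathcal A)^{-1}]D(\tau).$$

Before projection, $\mathcal S$ sends $D_1$ to the diagonal matrix with entries $-2(X_2)_{ii}\langle H_iX_1,D_1\rangle$. The squared Frobenius norm of this map is $4\sum_i(X_2)_{ii}^2\|H_iX_1\|^2\le4$. By skewness, the squared singular values of $\mathcal S$ sum to at most 8.

Use the inner product $\langle\cdot,\mathcal P\,\cdot\rangle$, whose norm $\|\cdot\|_{\mathcal P}$ dominates $\|\cdot\|$. In it, $\mathcal B=\tau\mathcal P^{-1}\mathcal S$ is skew, and its squared singular values sum to at most $s$. The system reads $(I+\mathcal B)D=b$, where $\|b\|_{\mathcal P}\le2\tau\|C\|_\infty$.

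Apply conjugate gradients to the normal equations, starting from 0. After $j$ steps the residual is at most $\|b\|_{\mathcal P}\max|p|$, where $p$ is any polynomial of degree at most $j$ with $p(0)=1$, and the maximum is over the spectrum of $I-\mathcal B^2$. All but at most $s^{1/3}$ eigenvalues lie in $[1,1+s^{2/3}]$. As in [1], multiply the factors $1-t/\mu$ of the exceptional eigenvalues $\mu$ by a normalized Chebyshev polynomial for that interval. The factors lie in $[0,1]$ on the interval. So the stated number of steps gives $\tilde D$ with residual at most $\delta$.

Put $D=b-\mathcal B\tilde D$. Then $D-\tilde D$ is the residual, and $D-D(\tau)=\mathcal B(I+\mathcal B)^{-1}(D-\tilde D)$. Since $\mathcal B$ is skew, the last operator has norm at most 1. ∎

### 3.2 The Method and Its Convergence

Fix integers $1\le s\le k$, and set

$$\rho=k^{-1/2},\quad c=10^{-3},\quad\beta=2c^2\rho^2,\quad\delta=\frac{\rho^2}{100},\quad\vartheta=\frac{c}{2000L},\quad K=\Big\lceil\frac{20k\ln(mn)}{c}\Big\rceil.$$

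**METHOD A**

Start from $Z=\bar y=(I/n,I/m)$ and $\Lambda=0$. Repeat $2K$ times:

1. Let $\bar\lambda$ be the largest number that satisfies (2.2) and $\bar\lambda\le c\sqrt s/200$. Put $g=\nabla\Theta_\alpha(Z)$.
2. Subtract a scalar from $g+JZ$ to obtain $C$, each of whose blocks has least eigenvalue 0. For $b=1,2$, take a unit vector $q_b$ with $C_bq_b=0$, choosing a coordinate vector in a diagonal block. Put $X_b=((1-\beta)Z_b+\beta q_bq_b^*)^{1/2}$.
3. For $\lambda=\bar\lambda,\bar\lambda/2,\bar\lambda/4,\dots$, solve (3.1) with $\tau=\lambda/c$, until $\|D\|\le\rho$.
4. Put $W=X-D$ and $Y_b=W_bW_b^*/(1+\|D_b\|^2)$. Apply (2.3) with $y=Y$.
5. Let $Z^+$ be $\exp(\ln Z-\lambda(g+JY))$, with each block scaled to trace 1.

Since $D\in\mathcal T$, the point $Y$ lies in $Q$. Step 5 is the matrix exponentiated gradient update [21]. Let $V(w,Z)=\langle w,\ln w-\ln Z\rangle\ge0$.

**Lemma 3.2.** *In each iteration, for all $w\in Q$,*

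$$\lambda\Delta_\alpha(Y,w)\le V(w,Z)-V(w,Z^+)+c\Big(\frac{\rho^2}{40}-\frac{\|D\|^2}{2}\Big).$$

*In a short iteration, $\|D\|^2/2\ge\rho^2/10$.*

*Proof.* Note that $\tau\rho\le1/200$. Define

$$E=-\tau J(\tilde DX+X\tilde D^*),\qquad\hat E=\tau J(Y-Z),\qquad B=I+\tau C+\hat E.$$

Then $cB$ differs from $\lambda(g+JY)$ by a scalar. Blockwise,

$$Y_b-X_b^2+D_bX_b+X_bD_b^*=D_bD_b^*-\|D_b\|^2Y_b .$$

Also $\|X^2-Z\|_1\le4\beta$, and $\|D'X+XD'^*\|_1\le3\|D'\|$ for every $D'$. Therefore

$$\|Y-Z\|_1\le6\rho,\qquad\|E\|_\infty\le0.03,\qquad\|\hat E-E\|_\infty\le\tau(2\rho^2+4\beta+3\delta)\le0.015\rho .$$

In particular $B\succeq I/2$.

By (3.1) there is a scalar $\nu$ with

$$(I+\tau C)D=(\tau C+E+\nu)X.\tag{3.2}$$

Putting $\omega=1-\nu$, we obtain

$$BW=\omega X+\mathcal R,\qquad\mathcal R=-ED+(\hat E-E)W.\tag{3.3}$$

As $\|W\|\le2$, we have $\|\mathcal R\|\le0.06\rho$.

Now fix a block and drop its index. We claim that $0<\omega\le1/c$. Since $\langle W,X\rangle=1$, equation (3.3) gives

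$$\omega=\langle W,BW\rangle-\langle W,\mathcal R\rangle\ge\tfrac12-0.12>0.$$

Multiplying (3.2) by $q^*$ on the left and by $X^{-1}q$ on the right gives $\nu=q^*DX^{-1}q-q^*Eq$. From $X^2\succeq\beta qq^*$ we get $\|X^{-1}q\|\le\beta^{-1/2}$. Thus $|\nu|\le\rho/\sqrt\beta+0.03<708$, and the claim follows.

The function $\varphi(t)=t\langle B,Y\rangle+\ln\langle X^2,e^{-tB}\rangle$ is convex, and $\varphi(0)=0$. Using $e^{-t}\le1/(et)$ and $\ln t\le t-1$ for $t>0$, and then (3.3), we find

$$\begin{aligned}\omega\varphi(1/\omega)&\le\langle B,Y\rangle+\omega^2\langle X,B^{-1}X\rangle-2\omega\\&=\langle B,Y\rangle-\langle W,BW\rangle+\langle\mathcal R,B^{-1}\mathcal R\rangle\\&=\langle\mathcal R,B^{-1}\mathcal R\rangle-\|D\|^2\langle B,Y\rangle\ \le\ 2\|\mathcal R\|^2-\tfrac12\|D\|^2 .\end{aligned}$$

By convexity, $\varphi(c)\le c(2\|\mathcal R\|^2-\|D\|^2/2)$.

The Golden–Thompson inequality states that $\operatorname{tr}e^{P+P'}\le\operatorname{tr}(e^Pe^{P'})$ for symmetric $P,P'$. Together with $(1-\beta)Z\preceq X^2$, it gives, in this block,

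$$V(w,Z^+)-V(w,Z)=c\langle B,w\rangle+\ln\operatorname{tr}e^{\ln Z-cB}\le c\langle B,w-Y\rangle+\varphi(c)+2\beta .$$

Add the two blocks. By (2.1) and the convexity of $\Theta_\alpha$,

$$\lambda\Delta_\alpha(Y,w)\le c\langle B,Y-w\rangle+18\vartheta L\rho^2 .$$

The error terms $2c\|\mathcal R\|^2$, $4\beta$ and $18\vartheta L\rho^2$ total at most $(0.0072+0.008+0.009)c\rho^2\le c\rho^2/40$. This proves the first assertion.

In a short iteration the value $2\tau$ was rejected. Lemma 3.1 then gives $\|D\|\ge(\rho-\delta)/2-\delta\ge0.48\rho$. ∎

**Theorem 3.1.** *Let $Q_1,Q_2$ be as in this section, let $1\le s\le k$, and let $L\ge L_1,L_2$ be positive. In exact arithmetic, the output $\bar y=(x,u)$ of METHOD A satisfies*

$$f(x)-\psi(u)\le\max\Big\{\frac{40\|H\|}{k\sqrt s},\ \frac L{k^2}\Big\}.$$

*The method stores $O(1)$ elements of $\mathcal M$. It uses $O(k\ln(mn))$ gradients and eigenvalue decompositions, and $O(ks^{1/3}\ln(mn)\ln^2(2+k+\Gamma))$ steps, where $\Gamma=\max_Q\|\nabla\Theta\|_\infty/\|H\|$.*

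*Proof.* Let $K'$ iterations be short. Initially $V(w,Z)\le\ln(mn)\le cK/(20k)$. Summing Lemmas 2.1 and 3.2 gives

$$\Lambda\Delta(\bar y,w)\le\frac{c(K-K')}{10k},\qquad w\in Q.$$

If $K'\ge K$, we are done. Otherwise at least $K$ iterations are full. At least half of them have $\bar\lambda=c\sqrt s/200$, or at least half have equality in (2.2). Hence

$$\Lambda\ge\min\{cK\sqrt s/400,\ \vartheta K^2/16\}.$$

The gap is therefore at most $\max\{40/(k\sqrt s),\,3200L/(kK)\}$, and $K\ge3200k$.

Finally, $\|C\|_\infty\le2\Gamma+4$. By Lemma 3.1, step 3 makes $O(\ln(2+k+\Gamma))$ trials, each of $O(s^{1/3}\ln(2+k+\Gamma))$ steps. ∎

## 4 The Cutting-Plane Method

In this section the spaces are Euclidean, of total dimension $N$, and the sets are arbitrary. Fix $r\ge1$ and a positive $\sigma\ge\sigma_{r+1}(H)$. Put

$$\kappa=1+\|H\|/\sigma,\qquad\bar F=r+4r\ln\kappa+1,\qquad T=\lceil9\bar F\rceil,\qquad\ell=\lceil\log_2T\rceil .$$

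A cutting-plane method can handle the large singular values, but its centers are combinations of all earlier cuts. Here the cuts are discarded after their inner products have been sketched, and the center is never formed. It is followed instead by a sum of $\ell$ stored vectors, which is corrected only when a new cut detects the discrepancy. §§4.1 supplies centers that move slowly enough, §§4.2 gives the procedure, and §§4.3 applies it to (1.1).

### 4.1 Inscribed Ellipsoids

For a nondegenerate ellipsoid $\mathcal E=\{\mu+B\xi:\|\xi\|\le1\}\subset\mathbb R^d$, define

$$F(\mathcal E)=\|\mu\|^2+\|B\|_F^2-d-2\ln|\det B|\ \ge0 .$$

The next lemma adds a quadratic term to the analysis of the method of inscribed ellipsoids [19]. Its second construction follows Khachiyan [12].

**Lemma 4.1.** *Let $\mathcal E,\mathcal E'$ be ellipsoids in a closed convex set $\mathcal C$, with centers $\mu,\mu'$ and values $F,F'$. Suppose that $F$ is within $1/100$ of the infimum over all ellipsoids in $\mathcal C$, and that $\mu$ is not interior to $\mathcal E'$. Then*

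$$F'-F\ge1/5,\qquad\|\mu'-\mu\|^2\le3(F'-F).$$

*Proof.* By a singular value decomposition, the shape matrices can be chosen as $B$ and $BD$, with $D$ positive diagonal. Write $\mu'-\mu=Bh$, so that $\|D^{-1}h\|\ge1$. We construct two ellipsoids in $\mathcal C$ with center $(\mu+\mu')/2$.

The first has shape $B(I+D)/2$, and lies in $\mathcal C$ by convexity. Its value is at most

$$\frac{F+F'}2-\frac{\|\mu'-\mu\|^2}4-\sum_i\ln\frac{(1+D_{ii})^2}{4D_{ii}}.\tag{4.1}$$

The second has shape $B(D+hh^*/4)^{1/2}$. To see that it lies in $\mathcal C$, translate its center to 0 and apply $B^{-1}$. Let $t$ be the support function of the image of $\mathcal C$ at a vector $v$. Then

$$t+\tfrac12\langle v,h\rangle\ge\|v\|,\qquad t-\tfrac12\langle v,h\rangle\ge\|Dv\| .$$

So $t\ge0$, and multiplying the two inequalities gives $t^2\ge\langle v,(D+hh^*/4)v\rangle$, as required. Since $D\preceq(I+D^2)/2$, the value of this ellipsoid is at most

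$$\frac{F+F'}2-\ln\Big(1+\frac{\langle h,D^{-1}h\rangle}4\Big).\tag{4.2}$$

If some $D_{ii}\le1/2$, use (4.1). Otherwise $\langle h,D^{-1}h\rangle\ge1/2$, and we use (4.2). In either case $F-0.01\le(F+F')/2-\ln(9/8)$, so $F'-F\ge1/5$. Now (4.1) gives

$$\|\mu'-\mu\|^2\le2(F'-F)+0.04\le3(F'-F).\qquad∎$$

### 4.2 Cutting Planes That Are Not Stored

Let $U$ be an $N\times p$ matrix with orthonormal columns, where $p\le2r$, and put $P=UU^*$. Let $g:\mathbb R^N\to\mathbb R^N$ be a deterministic map with $\|g(v)\|\le\kappa$ for all $v$. The aim is an accuracy certificate for $g$, in the sense of [14].

Draw a sketch $S$ with $32T^6$ rows (Appendix A). Also draw independent $\zeta_{it}$, uniform on $[0,1]$, for $i\le t\le T$. Put $\delta=1/(4T)$. As vectors $a_1,a_2,\ldots\in\mathbb R^N$ arrive, store only $Sa_t$, and extend a symmetric matrix $\tilde G$ by

$$\tilde G_{it}=\delta\big\lfloor\langle Sa_i,Sa_t\rangle/\delta+\zeta_{it}\big\rfloor+\tfrac12\mathbf 1_{i=t}.\tag{4.3}$$

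Abandon the run if $\tilde G$ is not positive definite or if $\tilde G_{tt}>1$. Otherwise let $\tilde a_t\in\mathbb R^T$ be the new row of its Cholesky factor, padded with zeros. The random shifts decouple the run from $S$, an idea of [18] that is also used in [9].

**The Tracking Procedure**

Start with $j=0$, $\mathcal C_0=\mathbb R^T\times\mathbb R^p$, and the unit ball $\mathcal E_0$. Write $\mu_j=(\nu_j,\theta_j)$ for the center of $\mathcal E_j$, and $F_j=F(\mathcal E_j)$. Set $\xi_l=0\in\mathbb R^N$ and $\tilde\xi_l=0\in\mathbb R^T$ for $0\le l<\ell$. For $t=1,2,\dots$:

1. Put $v_t=\sum_l\xi_l+U\theta_j$, $g_t=g(v_t)$, $a_t=(I-P)g_t$ and $\tilde g_t=(\tilde a_t,U^*g_t)$.
2. *Correction.* If $\langle\tilde a_t,\sum_l\tilde\xi_l-\nu_j\rangle>\ell$, subtract $a_t$ from every $\xi_l$ and $\tilde a_t$ from every $\tilde\xi_l$.
3. *Cut.* Otherwise put $b_t=\langle\tilde g_t,\mu_j\rangle$ and $\mathcal C_{j+1}=\{\mu\in\mathcal C_j:\langle\tilde g_t,\mu\rangle\le b_t\}$, and increase $j$ by one. Find $\mathcal E_j\subset\mathcal C_j$ that minimizes $F$ to within $1/100$. If $F_j>\bar F$, stop. Otherwise reset $\xi_l$ and $\tilde\xi_l$ to zero for every $l$ such that $2^l$ divides $j$.

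Dyadic resets of this kind occur in dynamic regret bounds [23] and in [11].

**Lemma 4.2.** *Every run makes at most $T$ iterations. Apart from evaluating $g$, $U$ and $U^*$, the storage and the work per iteration are $O(N\ell)+T^{O(1)}$. Suppose that $\|(I-P)g(v)\|\le1/2$ for all $v$. Then, with probability at least $3/4$, the run yields, in $T^{O(1)}$ further operations, a probability vector $\pi$ such that*

$$\sum_t\pi_t\langle g_t,v_t-v\rangle\le3\ell\qquad\text{whenever }\|v\|\le\sqrt r.\tag{4.4}$$

*Proof.* **Number of iterations.** Each $\tilde g_t$ is nonzero, so Lemma 4.1 applies to $\mathcal E_i,\mathcal E_j\subset\mathcal C_i$ for all $i<j$. Hence $j\le5\bar F<2^\ell$ while the run continues.

Put $j(l)=2^l\lfloor j/2^l\rfloor$ and $h_l=\nu_{j(l)}-\nu_{j(l+1)}$, so that $\nu_j=\sum_{l<\ell}h_l$. Consider the potential $\sum_l\|\tilde\xi_l-h_l\|^2$, which is initially 0. A correction lowers it by

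$$2\Big\langle\tilde a_t,\sum_l\tilde\xi_l-\nu_j\Big\rangle-\ell\|\tilde a_t\|^2>\ell .$$

A cut changes its $l$th term only if $2^l$ divides the new $j$. The new term is then 0 or $\|\nu_j-\nu_{j-2^l}\|^2\le3(F_j-F_{j-2^l})$. For each $l$, these bounds sum to at most $\bar F\cdot3$ before the run stops. So there are at most $3\bar F$ corrections, and at most $8\bar F+1\le T$ iterations.

**Cost.** With $B$ symmetric positive definite, finding $\mathcal E_j$ is a convex program in $O(T^2)$ variables, with constraints $\langle\tilde g_t,\mu\rangle+\|B\tilde g_t\|\le b_t$. Since $F_{j-1}\le\bar F$, the semiaxes of $\mathcal E_{j-1}$ exceed $e^{-T}$. Half of that ellipsoid lies in $\mathcal C_j$. So, for a suitable bound of order $T^2$, the feasible pairs $(\mu,B)$ with $F$ below that bound contain a ball of radius $e^{-O(T)}$ and lie in a ball of radius $O(T)$.

The ellipsoid method needs a number of operations polynomial in the problem size, the logarithm of this ratio of radii, and the logarithm of the inverse relative accuracy [2]. This gives $T^{O(1)}$.

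**The sketch.** Consider a reference run that uses $\langle a_i,a_t\rangle$ in (4.3) instead of the sketched product. It is independent of $S$, and $\zeta_{it}$ is independent of its vectors $a_i,a_t$. Two numbers at distance $\epsilon$ are rounded differently with probability at most $\epsilon/\delta$. By (A.1), the probability that any sketched product of the reference run is rounded differently from the exact one is at most

$$T^2\cdot\tfrac14\sqrt{2/(32T^6)}\,\big/\,\delta=\tfrac14 .$$

Outside this event the two runs coincide, by induction on $t$.

In the reference run, let $G$ be the Gram matrix of the $a_t$. The entries of $\tilde G-G-I/2$ are at most $\delta$ in absolute value. So $\tilde G\succeq G+I/4$ and $\tilde G_{tt}\le1$, and the run is not abandoned.

**The certificate.** For $\|\mu\|\le\sqrt r$, the ellipsoid with center $\mu$ and shape $B=\operatorname{diag}(I_T,I_p/\kappa)$ has value at most $\bar F-1$. It is therefore not contained in the final $\mathcal C_j$. Since $\|B\tilde g_t\|\le\sqrt2$, some cut has $b_t-\langle\tilde g_t,\mu\rangle\le\sqrt2$. By the minimax theorem, the minimum of

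$$\sum_t\pi_tb_t+\sqrt r\,\Big\|\sum_t\pi_t\tilde g_t\Big\|$$

over probability vectors on the cuts is at most $\sqrt2$. The ellipsoid method finds $\pi$ with value at most 2.

Since $\tilde G\succeq G$, we have $\|\sum\pi_tg_t\|\le\|\sum\pi_t\tilde g_t\|$. At iteration $t$, the vector $-\sum_l\xi_l$ is a sum of at most $\ell T$ earlier vectors $a_i$, counted with multiplicity. So at a cut,

$$\langle g_t,v_t\rangle\le\Big\langle\tilde a_t,\sum_l\tilde\xi_l\Big\rangle+\ell T\delta+\langle U^*g_t,\theta_j\rangle\le b_t+2\ell .$$

The left side of (4.4) is thus at most $2\ell+2\le3\ell$. ∎

### 4.3 The Method and Its Convergence

Fix $z_0=(\bar x,\bar u)\in Q$ and radii $R_1,R_2$. Rescale $x$ and $u$ so that both radii equal 1. This multiplies $H$ and $\sigma$ by $R_1R_2$. Then (2.1) holds in the Euclidean norm for any positive $L\ge L_1R_1^2,L_2R_2^2$. Put $\chi=75\ell^2/r$.

**Lemma 4.3.** *Given $z\in\mathbb R^N$, $\rho>0$ and $\Theta_\alpha$, one can compute $y\in Q$ and an affine function $c(w)=c(z)+\langle h,z-w\rangle$ such that*

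$$\Delta_\alpha(y,w)\le c(w)\quad(w\in Q),\qquad c(z)+\rho\|h\|\le\chi(2\sigma+\alpha L)\rho^2.\tag{4.5}$$

*This takes an expected $O(1)$ constructions of $U$ by Lemma A.1 and runs of the Tracking Procedure.*

*Proof.* Let $\eta=1/(2\sigma+\alpha L)$, and let $\Pi_Q$ be the projection onto $Q$. For $z'\in\mathbb R^N$, form the quantities of Tseng's step [20]:

$$y'=\Pi_Q\big(z'-\eta Jz'-\eta\nabla\Theta_\alpha(\Pi_Qz')\big),\qquad d=z'-y',\qquad e=d-\eta Jd .$$

We have $\|y'-\Pi_Qz'\|\le\|d\|$ and $\langle e,d\rangle=\|d\|^2$. The optimality condition of the projection, convexity and (2.1) give, for $w\in Q$,

$$\eta\Delta_\alpha(y',w)\le\langle e,y'-w\rangle+\tfrac12\|d\|^2=\langle e,z'-w\rangle-\tfrac12\|d\|^2.\tag{4.6}$$

Put $\gamma=\rho/\sqrt r$, and define $g(v)=e/(4\|d\|+4\gamma)$ at $z'=z+\gamma v$. Then $\|g(v)\|\le\kappa$. Draw $U$ by Lemma A.1. With probability at least $3/4$ we have $\|(I-P)J\|\le2\sigma$. In that case $\|(I-P)e\|\le2\|d\|$, and the hypothesis of Lemma 4.2 holds.

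Run the procedure, and let $\pi'$ be the probability vector proportional to $\pi_t/(\|d_t\|+\gamma)$. Let $y=\sum\pi'_ty'_t$, and let $\eta c(w)$ be the same average of the right sides of (4.6). Both are computed by repeating the run with the stored $\theta_j$ and the stored decisions, so the $y'_t$ need not be kept.

The first part of (4.5) always holds, by convexity. If (4.4) holds and $\|w-z\|\le\rho$, then

$$\eta c(w)\le\sum_t\pi'_t\Big[12\ell\gamma(\|d_t\|+\gamma)-\tfrac12\|d_t\|^2\Big]\le(72\ell^2+12\ell)\gamma^2\le\chi\rho^2,$$

because $\ell\ge4$. This is the second part of (4.5). It can be tested directly, and it holds with probability at least $9/16$. Repeat with fresh randomness until it does. ∎

**METHOD B**

Given $k\ge r$, set $K=\lceil8\chi k\rceil$, $\rho^2=4/K$ and $\vartheta=1/(8\chi L)$. Start from $z=\bar y=z_0$ and $\Lambda=0$. Repeat $2K$ times:

1. Choose $\bar\lambda$ with equality in (2.2). Find $y$ and $h$ by Lemma 4.3.
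2. Put $\lambda=\min\{\bar\lambda,\rho/\|h\|\}$ and $z^+=z-\lambda h$. Apply (2.3).

**Theorem 4.1.** *Let $Q_1,Q_2$ be closed convex sets in Euclidean spaces. Let $1\le r\le k$, and let $\sigma\ge\sigma_{r+1}(H)$ and $L\ge L_1R_1^2,L_2R_2^2$ be positive. In exact arithmetic, the output $(x,u)$ of METHOD B always satisfies*

$$\mathcal L(x,u')-\mathcal L(x',u)\le\frac{\sigma R_1R_2}{k}+\frac{rL}{k^2}$$

*for all $(x',u')\in Q$ with $\|x'-\bar x\|\le R_1$ and $\|u'-\bar u\|\le R_2$.*

*The expected number of gradients and projections is $O(k\ell^2\ln(2\kappa))$. Each is accompanied, on average, by $O(\ln N)$ products with $H,H^*$ and $O(N(\ell+\ln N))+T^{O(1)}$ other operations. The storage is $O(N\ell)+T^{O(1)}$. Here $T=O(r\ln(2\kappa))$ and $\ell=O(\ln T)$.*

*Proof.* By (4.5) and $\lambda\|h\|\le\rho$,

$$\lambda\Delta_\alpha(y,w)\le\tfrac12\|z-w\|^2-\tfrac12\|z^+-w\|^2+2\lambda\chi\sigma\rho^2+\tfrac18\rho^2-\tfrac12\lambda^2\|h\|^2 .$$

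The last term equals $-\rho^2/2$ in a short iteration. Let $K'$ iterations be short. Since $\|z_0-w\|^2\le2$, Lemma 2.1 gives

$$\Lambda\Delta(\bar y,w)\le\frac{8\chi\sigma}{K}\Lambda+2\Big(1-\frac{K'}K\Big).$$

If $K'\ge K$, the last term is nonpositive. Otherwise $\Lambda\ge\vartheta K^2/4$. In both cases

$$\Delta(\bar y,w)\le\frac{8\chi\sigma}K+\frac{64\chi L}{K^2}\le\frac\sigma k+\frac{rL}{k^2}.$$

The costs follow from $KT=O(k\ell^2\ln(2\kappa))$ and Lemmas 4.2, 4.3 and A.1. ∎

**Remark.** The method of [22] solves subproblems that contain $\hat f$ and $\hat\psi$ exactly. If their proximal mappings are available, take

$$y'=\arg\min_{w\in Q}\Big\{\eta\Theta(w)+\tfrac12\|w-z'+\eta Jz'\|^2\Big\}.$$

Then (4.6) holds with $\Delta$ in place of $\Delta_\alpha$, and so does Lemma 2.1, by convexity. Theorem 4.1 then holds with arbitrarily small $L>0$.

## 5 The Methods for the Least Squares Problem

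In (1.3), stack $M_1,M_2$ into $M$ and $c_1,c_2$ into $c$. Assume that there is a solution $x^*$, with value $\mathrm{opt}$ and Lagrange multiplier $\nu^*$. Let $\operatorname{viol}(x)$ be the $\ell_\infty$ or $\ell_2$ norm of $(M_1x-c_1,[M_2x-c_2]_+)$, and let $Y>0$ bound the dual norm of $\nu^*$. Call $x\in\mathcal K$ an *$\varepsilon$-solution* if

$$\|Ax-b\|^2+2Y\operatorname{viol}(x)\le\mathrm{opt}+\varepsilon.\tag{5.1}$$

On $\mathcal K$ we have $\|Ax-b\|^2+Y\operatorname{viol}(x)\ge\mathrm{opt}$. So an $\varepsilon$-solution has objective error at most $\varepsilon$ and violation at most $\varepsilon/Y$.

The estimate in [22], without its Primal Range-Space Condition, is $O(1/\varepsilon)$. Neither result below uses that condition or a factorization of $A$. Here $\tilde O$ hides logarithms of the dimensions, the data norms, $R$, $Y$ and $1/\varepsilon$.

**Corollary 5.1.** *Let $\mathcal K=\mathbb S^n_+$, $\operatorname{tr}x^*\le R$ and $\|\nu^*\|_1\le Y$. Let the rows of $M$, as symmetric matrices, have spectral norm at most 1. Then METHOD A finds an $\varepsilon$-solution in*

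$$\tilde O\Big(1+(RY/\varepsilon)^{8/9}+(\|A\|^2R^2/\varepsilon)^{2/3}\Big)$$

*steps and gradient evaluations.*

*Proof.* Write $x$ as $R$ times the leading block of a point of the spectraplex of order $n+1$. Let the coordinates of the simplex index the entries of $\pm(M_1x-c_1)$, those of $M_2x-c_2$, and one zero entry. The left side of (5.1) then has the form (1.1), with $\|H\|\le2RY$, $L_1\le2\|A\|^2R^2$ and $L_2=0$. Its minimum is at most $\mathrm{opt}$. Apply Theorem 3.1 with $s=k=\lceil(80RY/\varepsilon)^{2/3}+\|A\|R\sqrt{2/\varepsilon}\,\rceil$. ∎

**Corollary 5.2.** *Let $\mathcal K$ be arbitrary, $\bar x\in\mathcal K$, $\|x^*-\bar x\|\le R$ and $\|\nu^*\|_2\le Y$. Let $\sigma_A\ge\sigma_{r+1}(A)$ and $\sigma_M\ge\sigma_{r+1}(M)$ be known. Then an $\varepsilon$-solution is found with an expected*

$$\tilde O\Big(r+\frac{\sigma_AR}{\sqrt\varepsilon}+\frac{\sigma_MRY}{\varepsilon}\Big)$$

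*projections onto $\mathcal K$ and products with $A,M$ and their adjoints. The storage, and the other work per product, are $\tilde O(N+r^{O(1)})$, where $N$ counts the variables and the rows of $A$ and $M$.*

*Proof.* Use $\mathcal L(x,p,\nu)=2\langle p,Ax-b\rangle-\|p\|^2+\langle\nu,Mx-c\rangle$, with nonnegative multipliers for the inequalities. It has the saddle point $(x^*,p^*,\nu^*)$, where $p^*=Ax^*-b$.

Suppose that $\|\bar p-p^*\|\le\delta$ and $\delta^2\ge\varepsilon$. Take $u=((p-\bar p)/\delta,\nu/Y)$, $\bar u=0$, $R_1=R$ and $R_2=3$. Then $H$ stacks $2\delta A$ and $YM$. Apply Theorem 4.1 with $2r$ in place of $r$ and

$$\sigma=2\delta\sigma_A+Y\sigma_M+\frac{\delta^2}R,\qquad L=18\delta^2,\qquad k=\Big\lceil2r+84+\frac{24\sigma_AR}{\sqrt\varepsilon}+\frac{12\sigma_MRY}\varepsilon\Big\rceil .$$

The resulting bound is at most $\delta^2/4$. Comparing with $x'=x^*$, the output $(x,p,\nu)$ satisfies

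$$\mathcal L(x,p^*+\zeta,\nu')+\|p-p^*\|^2\le\mathrm{opt}+\delta^2/4$$

for all $\|\zeta\|\le\delta$ and all admissible $\nu'$ with $\|\nu'\|\le2Y$. Moreover,

$$\mathcal L(x,p^*+\zeta,\nu^*)\ge\mathrm{opt}+2\langle\zeta,A(x-x^*)\rangle-\|\zeta\|^2 .$$

The choice $\zeta=0$ gives $\|p-p^*\|\le\delta/2$. Choosing $\zeta$ of length $\delta/2$ along $A(x-x^*)$ gives $\|A(x-x^*)\|\le\delta/2$. So $\zeta=A(x-x^*)$ is allowed, and maximizing over $\nu'$ gives (5.1) with $\delta^2/4$ in place of $\varepsilon$.

Start from $\bar p=A\bar x-b$ and $\delta=\max\{\|A\|R,\sqrt\varepsilon\}$. After each run, stop if $\delta^2\le4\varepsilon$. Otherwise replace $(\bar p,\delta)$ by $(p,\delta/2)$. ∎

Since $\sigma_{r+1}(\cdot)\le\|\cdot\|_F/\sqrt r$, the count in Corollary 5.2 is $\tilde O(r)$ for

$$r=\Big\lceil(\|A\|_F^2R^2/\varepsilon)^{1/3}+(\|M\|_FRY/\varepsilon)^{2/3}\Big\rceil .$$

## A Sketches and the Dominant Subspace

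A *sketch* with $m$ rows is an $m\times N$ matrix $S$ whose columns are independent, uniformly random, signed coordinate vectors [5]. It is stored in $O(N)$ numbers and applied in $O(N+m)$ operations. Expanding the square gives

$$\mathbb E\big(\langle Sa,Sb\rangle-\langle a,b\rangle\big)^2=\frac1m\sum_{i\ne j}(a_i^2b_j^2+a_ib_ia_jb_j)\le\frac2m\|a\|^2\|b\|^2.\tag{A.1}$$

The following lemma is the randomized power scheme of [8], with the basis kept in implicit form.

**Lemma A.1.** *One can construct $U$ with at most $2r$ orthonormal columns such that $\|(I-UU^*)J\|\le2\sigma$ with probability at least $3/4$. It is stored in $O(N)+r^{O(1)}$ numbers. Applying $U$ or $U^*$ takes $O(\ln N)$ products with $J$ and $O(N\ln N)+r^{O(1)}$ operations. The construction costs as much as $O(r)$ applications.*

*Proof.* If $2r\ge N$, take $U=I$. Otherwise let $p=2r$ and $M=J^*J$, and let $V$ hold $p$ leading orthonormal eigenvectors of $M$. The other eigenvalues are at most $\sigma^2$. Put $\Omega=S^*\Gamma$, where $S$ is a fresh sketch with $200p^2$ rows and $\Gamma$ is a standard Gaussian matrix with $p$ columns. Three estimates are needed.

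- By (A.1) and Markov's inequality, $\sigma_{\min}(SV)^2\ge1/2$ except with probability $0.04$.
- If $O$ is an orthonormal basis of the range of $SV$, then $\Gamma^*O$ is a $p\times p$ Gaussian matrix. Except with probability $0.1$, each of its columns is at distance at least $1/(10p)$ from the span of the others. Its least singular value is then at least $1/(10p^{3/2})$.
- Since $\mathbb E\|\Omega\|_F^2=Np$, we have $\|\Omega\|^2\le10Np$ except with probability $0.1$.

So, with probability at least $3/4$, $\|\Omega\|/\sigma_{\min}(\Omega^*V)\le45N^3$.

Let $q=\lceil\log_4(46N^3)\rceil$, and let $U=M^q\Omega\,\Xi$ be an orthonormal basis of the range of $M^q\Omega$. The small matrix $\Xi$ is obtained from $\Omega^*M^{2q}\Omega$, which is computed one column at a time. Only $S$, $\Gamma$ and $\Xi$ are stored.

Let $x$ be a unit vector orthogonal to the range of $U$. Write $M^qx=Va+b$ with $V^*b=0$, so that $\|b\|\le\sigma^{2q}$. From $\Omega^*M^qx=0$ we get $\|a\|\le45N^3\sigma^{2q}$. By Jensen's inequality,

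$$\|Jx\|^{2q}\le\langle x,M^qx\rangle\le46N^3\sigma^{2q}\le(2\sigma)^{2q}.$$

Since $J$ is skew, the claim follows. ∎
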